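# Small Balls and the Estimation of Dimension

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a short proof of the central limit theorem of Bickel and Yan (2008) for the local Levina–Bickel estimate of dimension. It uses one integral in polar coordinates and the central limit theorem for exponential variables. The printed hypotheses of that theorem are insufficient, and we determine exactly when its conclusion holds at a nondegenerate point. The same comparison with a Gamma variable gives corrected forms of their two theorems on the global estimate.

AMS (2000) *subject classification.* Primary 62G20, 60F05.

*Keywords and phrases.* Dimension estimation, nearest neighbors, Hill estimator, asymptotic normality.

## 1 Introduction

In 2005 Levina and Bickel proposed to read the dimension of a data set from its nearest neighbor distances. Let $X_1,\dots,X_n$ be i.i.d. copies of $X\in\mathbb R^d$, and let $R_j(x)$ be the distance from $x$ to its $j$th nearest neighbor. Their local and global estimates are
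$$\hat m_k(x)=\frac1{W(x)},\qquad \hat m_k=\frac1n\sum_{i=1}^n\hat m_k(X_i),\qquad\text{where }\ W(x)=\frac1{k-1}\sum_{j<k}\log\frac{R_k(x)}{R_j(x)}.$$

Bickel and Yan (2008), henceforth BY, take $X=T(U)$, where $U\in\mathbb R^m$ has a $C^2$ density and $T$ is a $C^2$ immersion with bounded second derivatives. Their basic result, Theorem 1 (also numbered 4.1), asserts that
$$\sqrt k\,(\hat m_k(x_0)-m)\Rightarrow\mathcal N(0,m^2)\tag{1.1}$$
whenever $k\to\infty$ and $k^{1+m/4}/n\to0$. We call such sequences $k=k_n$ *admissible*. They argue by conditioning on $R_k$ and estimating the law and moments of the resulting triangular array.

The shortest route we know of in the literature combines two other results. First, $W$ is the estimator of Hill (1975) applied to reciprocal distances (see Amsaleg et al., 2015), so the limit theory of Hall (1982) and Haeusler and Teugels (1985) is available. Second, Dutta et al. (2026, Theorem 6) expand the probability of a small ball in terms of the second fundamental form, for $C^4$ manifolds and densities.

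We use neither result, although we borrow the classical idea behind the first: the probability integral transform turns Hill's statistic into a Gamma variable (Rényi, 1953). Our simplification is to measure the ball ray by ray in the given parametrization. This needs no curvature and only two derivatives. The comparison with the Gamma variable is then pathwise, so no triangular array or regular variation theory is needed.

The calculation also shows that the theorem of BY is false as printed. Degenerate points must be excluded, and even then a map that is only $C^2$ can produce too much bias. At nondegenerate points we prove (1.1), over the entire admissible range, for precisely those models in which it is true.

Section 2 contains this proof, followed by the converse and the counterexamples. Section 3 is a supplement on the global Theorems 4.2 and 4.3 of BY. These also fail as printed, and we prove corrected versions under additional assumptions.

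## 2 The Local Estimate

Let $U$ have density $f$. Suppose that $f$ and $T:\mathbb R^m\to\mathbb R^d$ are $C^2$, that $x_0=T(u_0)$, and that $\dot T(u_0)$ has rank $m$. We call $x_0$ *nondegenerate* if
$$f(u_0)>0\qquad\text{and}\qquad \inf_{|u-u_0|\ge\epsilon}|T(u)-x_0|>0\quad\text{for all }\epsilon>0.\tag{2.1}$$
The second condition is automatic when $T$ is an embedding.

After translations and a linear change of $u$, we may take $u_0=0$, $x_0=0$ and $|\dot T(0)u|=|u|$. For real $s$ and a unit vector $\theta$,
$$|T(s\theta)|=|s|\,a(s,\theta),\qquad a(s,\theta)=\Big|\int_0^1\dot T(ts\theta)\,\theta\,dt\Big|.$$
With $\Theta$ uniform on the unit sphere, define the mean stretch
$$\beta(r)=\mathbb E\,a(r,\Theta)-1.$$
Since $a(0,\theta)=1$ and $a(-s,-\theta)=a(s,\theta)$, the function $\beta$ is even and vanishes at $0$. It is $C^1$ near $0$, so $\beta(r)=o(r)$. If $T$ is $C^3$, then $\beta$ is $C^2$ near $0$, so $\beta(r)=O(r^2)$.

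**Theorem 2.1.** *Let $x_0$ be nondegenerate and $k$ admissible. Then (1.1) holds in each of the following cases:*

*(i) $\beta(r)=O(r^2)$, as happens whenever $T$ is $C^3$ near $u_0$;*

*(ii) $k^{1+m/2}=O(n)$.*

**Proof.** Put $F(r)=\mathbb P(|X|\le r)$ and $c=\omega f(0)$, where $\omega$ is the volume of the unit ball in $\mathbb R^m$. All of the geometry is in the following lemma.

**Lemma 2.1.** *$F$ is continuous near $0$, and $F(r)=cr^m\{1-m\beta(r)+O(r^2)\}$.*

**Proof.** The function $s\mapsto s\,a(s,\theta)$ has derivative $1+O(s)$, uniformly in $\theta$. By (2.1), for small $r$ the set $\{|T|\le r\}$ therefore meets the ray through $\theta$ in a segment $[0,rq]$, where $q=q(r,\theta)$ solves $q\,a(rq,\theta)=1$. Only the endpoint has $|T|=r$, so $F$ is continuous. In polar coordinates,
$$\frac{F(r)}{r^m}=m\omega\;\mathbb E\int_0^{q(r,\Theta)}f(rt\Theta)\,t^{m-1}dt.\tag{2.2}$$
Now $q=1+O(r)$, so $a(rq,\theta)=a(r,\theta)+O(r^2)$, and hence
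$$q^m=1-m\{a(r,\theta)-1\}+O(r^2).$$
The integral in (2.2) equals $f(0)q^m/m+r\,\nabla f(0)\cdot\Theta/(m+1)+O(r^2)$, and $\mathbb E\Theta=0$. □

Generate the distances $|X_i|$ by applying the quantile function of $F$ to $n$ independent uniform variables, with order statistics $P_1<\dots<P_n$. Since $\mathbb EP_k=k/(n+1)\to0$, the lemma gives $R_k=O_p((k/n)^{1/m})$. It also gives $P_j=F(R_j)$ for all $j\le k$, with probability tending to one.

The ratios $P_j/P_k$, $j<k$, are the order statistics of $k-1$ independent uniforms. Thus
$$G=\frac1{k-1}\sum_{j<k}\log\frac{P_k}{P_j}$$
is exactly a mean of $k-1$ independent standard exponentials, and $\sqrt k(G-1)\Rightarrow\mathcal N(0,1)$. Substituting $\log P_j=\log c+m\log R_j-m\beta(R_j)+O(R_j^2)$ gives
$$mW=G+\frac m{k-1}\sum_{j<k}\{\beta(R_k)-\beta(R_j)\}+O(R_k^2).\tag{2.3}$$
In case (i), $mW-G=O_p((k/n)^{2/m})$. In case (ii), $mW-G=o_p((k/n)^{1/m})$, because $\beta(r)=o(r)$. Either way the difference is $o_p(k^{-1/2})$, so $\sqrt k(mW-1)\Rightarrow\mathcal N(0,1)$. Finally, $\hat m_k(x_0)-m=-(mW-1)/W$ and $W\to1/m$ in probability. □

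**Discussion.**

1. To obtain their (4.5), BY use $|T(u)|=|u|(1+O(|u|^2))$. This fails already for a map equal to $u+u^2$ near $0$. Where it holds it implies (i), so Theorem 2.1 covers every case that their argument reaches.

2. Neither half of (2.1) can be dropped. If $F$ is continuous and $F(r)\sim Cr^\alpha$, the substitution above gives $\alpha W=G+o_p(1)$, so $\hat m_k(x_0)\to\alpha$. With $T$ the identity and $f(u)\propto|u|^2e^{-|u|^2}$, we get $\alpha=m+2$. For the second half, take a smooth simple plane curve with $T(u)=(u,0)$ for $u\le1$ and $T(u)=(0,1/u)$ for large $u$. If $f(u)\propto u^{-3/2}$ for large $u$, then $\alpha=1/2$.

Condition (i) cannot be weakened either. To see this, set
$$B(r)=\frac m{r^m}\int_0^r\beta(s)s^{m-1}ds,\qquad b=\beta-B,\qquad r_n=\Big(\frac k{cn}\Big)^{1/m}.$$

**Proposition 2.1.** *Let $x_0$ be nondegenerate. For a given admissible sequence, (1.1) holds if and only if $\sqrt k\,b(r_n)\to0$. It holds for all admissible sequences if and only if $\beta(r)=O(r^2)$.*

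**Proof.** Admissibility means that $k\to\infty$ and $kr_n^4\to0$. Put $V_j=P_j/P_k$. Since $P_k=(k/n)(1+O_p(k^{-1/2}))$, Lemma 2.1 gives
$$\max_{j\le k}|R_j-r_nV_j^{1/m}|=O_p(r_nk^{-1/2}+r_n^2)=o_p(k^{-1/2}).$$
As $\beta$ is Lipschitz, we may replace $R_j$ by $r_nV_j^{1/m}$ in (2.3). The average of $\beta(r_nV_j^{1/m})$ over $j<k$ has mean $B(r_n)$ and variance $O(r_n^2/k)$. Hence
$$mW=G+m\,b(r_n)+o_p(k^{-1/2}),$$
which proves the first claim.

Suppose that $\beta(r)$ is not $O(r^2)$. Then neither is $b(r)$, because $rB'=mb$ and $B(0+)=0$. Choose $s_i\to0$ with $|b(s_i)|/s_i^2\to\infty$. Put $k_i=\lceil b(s_i)^{-2}\rceil$ and $n_i=\lceil k_i/(cs_i^m)\rceil$, passing to a subsequence along which $n_i$ increases. Then $k_i\to\infty$, $k_is_i^4\to0$ and $r_{n_i}=s_i+O(s_i/n_i)$. Since $b$ is Lipschitz, $\sqrt{k_i}\,|b(r_{n_i})|\to1$. Taking $k=\lceil\log n\rceil$ for all other $n$ gives an admissible sequence for which (1.1) fails. The other direction is Theorem 2.1. □

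For an explicit failure, let $m=d=1$ and let $U$ be standard normal. Take $T(u)=u+u|u|^{3/2}$ on $[-1,1]$, extended to a $C^2$ function with $T'\ge1$ and $T''$ bounded. All hypotheses of BY hold, as does (2.1), but $b(r)=\frac35r^{3/2}$. For the admissible choice $k=\lfloor n^{7/9}\rfloor$, the quantity $\sqrt k\,b(r_n)$ grows like $n^{1/18}$.

## 3 Some Results on the Global Estimate

Let $X$ now have a continuous density on an $m$-dimensional embedded $C^2$ submanifold of $\mathbb R^d$. Assume that $F_x(r)=\mathbb P(|X-x|\le r)$ is continuous in $r$ for almost every $x$. This rules out ties, which can make $\hat m_k$ infinite (Penrose and Yukich, 2013).

Fix $r_0\in(0,\infty]$ such that $n\mathbb P(R_k(X_1)>r_0)\to0$; the choice $r_0=\infty$ is always allowed. With $\Phi_x(r)=F_x(r)/r^m$, we measure the departure from a power law by
$$\delta_i=\sup_{0<s<t\le R_k(X_i)}\frac{|\log\Phi_{X_i}(t)-\log\Phi_{X_i}(s)|}{\log(t/s)}$$
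when $R_k(X_i)\le r_0$, and we set $\delta_i=0$ otherwise.

By the *compact case* we mean that, in addition, the manifold is compact, $C^3$ and without boundary, the density is positive and $C^2$, and $k/n\to0$. Lemma 3.3 shows that then, for small $r_0$,
$$(\mathbb E\delta_1^4)^{1/4}=O((k/n)^{2/m}).\tag{3.1}$$

**Theorem 3.1.** *For any sequence with $4\le k\le n-2$,*
$$\hat m_k-\frac{k-1}{k-2}\,m=O_p(n^{-1/2}+\mathbb E\delta_1).$$

**Discussion.** Theorem 4.2 of BY asserts the exact order $(k/n)^{1/2}$. In the compact case with $m\le4$, its upper bounds follow from Theorem 3.1, with $m/(k-2)$ as the correction term.

The lower bound in its part (i) is false. The uniform law on the sphere $S^m$ belongs to the compact case. It also meets the hypotheses of BY, with $T$ the inverse stereographic projection and $f(u)\propto(1+|u|^2)^{-m}$. For $m=1$ and $k=\lfloor\sqrt n\rfloor$ we obtain $\hat m_k-1=O_p(n^{-1/2})$, whereas the asserted order is $n^{-1/4}$.

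**Theorem 3.2.** *Fix $k\ge4$ and suppose that $\mathbb E\delta_1^4\to0$. There are constants $a_n=O(\mathbb E\delta_1)$, and $\sigma^2\ge0$ depending only on $m$ and $k$, such that*
$$\sqrt n\Big(\hat m_k-\frac{k-1}{k-2}\,m-a_n\Big)\Rightarrow\mathcal N(0,\sigma^2).$$

**Discussion.**

1. In the compact case with $m\le3$ we may omit $a_n$, which gives the conclusion of Theorem 4.3 of BY. We show after the proof that $a_n$ cannot in general be omitted when $m\ge4$.

2. BY rely on the normal approximation theorem of Chatterjee (2008), whose application to this statistic requires $k>9$. Penrose and Yukich (2013) use stabilization to treat a truncated estimate, centered at its mean, for $k\ge7$. They allow rougher supports and prove that $\sigma^2>0$, which we do not.

3. Our variance bound uses a standard technique (see Biau and Devroye, 2015). Normality comes from the method of Stein (1972) in the form due to Tikhomirov (1980); see Chen and Röllin (2010) for related couplings. The argument is short because of the exact independence in Lemma 3.1.

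We prepare for both proofs by defining
$$G_i=\frac1{k-1}\sum_{j<k}\log\frac{F_{X_i}(R_k(X_i))}{F_{X_i}(R_j(X_i))},\qquad 
\eta_i=\Big(\hat m_k(X_i)-\frac m{G_i}\Big)\mathbf 1\{R_k(X_i)\le r_0\}.$$
Let $N_i$ be the set of indices of the $k-1$ nearest neighbors of $X_i$. Let $\mathcal F_i$ be generated by $N_i$ and the points $X_j$, $j\notin N_i$. Then $X_i$, $R_k(X_i)$ and $\delta_i$ are $\mathcal F_i$-measurable.

**Lemma 3.1.** *The variable $(k-1)G_i$ is Gamma$(k-1,1)$ and is independent of $\mathcal F_i$. Moreover, $|\eta_i|\le\delta_i/G_i$.*

**Proof.** Given $\mathcal F_i$, the points indexed by $N_i$ are i.i.d. with the law of $X$ conditioned on $|X-X_i|<R_k(X_i)$. The ratios $F_{X_i}(|X_j-X_i|)/F_{X_i}(R_k(X_i))$, $j\in N_i$, are therefore i.i.d. uniform. For the last claim, when $R_k\le r_0$,
$$|G_i-mW|=\Big|\frac1{k-1}\sum_{j<k}\log\frac{\Phi_{X_i}(R_k)}{\Phi_{X_i}(R_j)}\Big|\le\delta_iW.$$
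Divide by $WG_i$. □

In particular $\mathbb EG_i^{-1}=(k-1)/(k-2)$, and $\mathbb EG_i^{-2}$ is bounded over $k\ge4$. By the choice of $r_0$, with probability tending to one,
$$\hat m_k=\frac mn\sum_iG_i^{-1}+\frac1n\sum_i\eta_i,\qquad\text{where }\ \mathbb E|\eta_i|\le\tfrac32\mathbb E\delta_1.\tag{3.2}$$

We also use the familiar fact that a point is among the $k$ nearest neighbors of at most $\gamma k$ others, where $\gamma=\gamma(d)$. To see it, cover $\mathbb R^d$ by $\gamma$ cones with vertex at that point and angular diameter below $60^\circ$. In each cone only the $k$ points closest to the vertex can qualify.

**Lemma 3.2.** *Let $\zeta_i$ be a fixed function of $X_i$ and its $k$ nearest neighbors. Let a prime denote the value computed without $X_n$, and let $A$ be the event that $X_n$ is among the $k$ nearest neighbors of $X_1$. Then*
$$\operatorname{Var}\sum_i\zeta_i\le2n\big\{\mathbb E\zeta_1^2+\gamma k^2\,\mathbb E[(\zeta_1-\zeta_1')^2\mid A]\big\}.$$

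**Proof.** The inequality of Efron and Stein (1981) states that a symmetric function $S$ of $n$ i.i.d. variables satisfies $\operatorname{Var}S\le n\mathbb E(S-S')^2$ for any function $S'$ of the first $n-1$. Here $S-S'=\zeta_n+\sum_{i<n}(\zeta_i-\zeta_i')$, and at most $\gamma k$ terms of the sum are nonzero. Apply Cauchy–Schwarz and $\mathbb P(A)=k/(n-1)$. □

**Proof of Theorem 3.1.** By (3.2) it suffices to show that $\operatorname{Var}\sum G_i^{-1}=O(n)$, uniformly in $k$.

The variables $E_j=\log\{F_{X_1}(R_{k+1})/F_{X_1}(R_j)\}$, $j\le k$, are $k$ independent standard exponentials arranged in decreasing order. Given $A$, the rank $J$ of $X_n$ is uniform on $\{1,\dots,k\}$ and independent of them, and
$$(k-1)G_1=\sum_jE_j-kE_k,\qquad (k-1)G_1'=\sum_jE_j-E_J.$$
Both expressions are Gamma$(k-1,1)$. Lemma 3.2 therefore gives, for any function $h$,
$$\operatorname{Var}\sum_ih(G_i)\le2n(1+4\gamma k^2)\,\mathbb Eh(G_1)^2.\tag{3.3}$$
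This settles $4\le k\le7$.

For $k\ge8$, the $L^6$ norms of $1/G_1$ and $1/G_1'$ given $A$ are bounded. That of $G_1-G_1'$ is $O(1/k)$, since $kE_k$ and $E_J$ are standard exponential. Hölder's inequality gives $\mathbb E[(1/G_1-1/G_1')^2\mid A]=O(k^{-2})$, and Lemma 3.2 finishes the proof. □

**Proof of Theorem 3.2.** *Reduction to bounded terms.* Put $a_n=\mathbb E\eta_1$. By exchangeability and Lemma 3.1, $\mathbb E[\eta_1^2\mid A]=\mathbb E\eta_1^2\to0$. The probability of $A$ given $X_1,\dots,X_{n-1}$ is $P'=F_{X_1}(R_k')$, the $k$th smallest of $n-2$ uniforms. Lemma 3.1 and Cauchy–Schwarz then give
$$\mathbb E[\eta_1'^2\mid A]\le C\,\mathbb E[\delta_1'^2\,nP']\le C'(\mathbb E\delta_1'^4)^{1/2}\to0.$$
By Lemma 3.2, $\operatorname{Var}\sum\eta_i=o(n)$. In view of (3.2), it remains to treat $n^{-1/2}\sum(G_i^{-1}-\mathbb EG_i^{-1})$.

Let $h_K(g)=\min(1/g,K)-\mathbb E\min(1/G_1,K)$, and put $\xi_j=h_K(G_j)$ and $S=\sum\xi_j$. We shall show that $\operatorname{Var}S/n\to v_K$ and $S/\sqrt n\Rightarrow\mathcal N(0,v_K)$, where $v_K$ depends only on $m$, $k$ and $K$. This suffices. Indeed, by (3.3) the truncation error tends to zero in $L^2$ as $K\to\infty$, uniformly in $n$. So $\sqrt{v_K}$ converges, and the theorem follows with $\sigma^2=m^2\lim v_K$.

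*Normality.* Let $S^{(j)}$ be $S$ recomputed after deleting the points indexed by $N_j$. Write
$$D_j=S-S^{(j)}=\sum_l(\xi_l-\xi_l^{(j)}),$$
with $\xi_l^{(j)}=0$ for $l\in N_j$. At most $k+\gamma k^2$ terms are nonzero, so $D_j$ is bounded.

Since $S^{(j)}$ is $\mathcal F_j$-measurable, it is independent of $\xi_j$. Put $Z_j=\xi_jD_j$ and $\bar Z=n^{-1}\sum Z_j$. Then $\operatorname{Var}S/n=\mathbb E\bar Z$, and $\varphi(t)=\mathbb Ee^{\mathrm itS/\sqrt n}$ satisfies
$$\varphi'(t)=\frac{\mathrm i}{\sqrt n}\sum_j\mathbb E\big[\xi_je^{\mathrm itS/\sqrt n}(1-e^{-\mathrm itD_j/\sqrt n})\big]=-t\,\mathbb E\big[\bar Ze^{\mathrm itS/\sqrt n}\big]+O(t^2/\sqrt n).$$
If $\bar Z\to v_K$ in probability, then $(e^{v_Kt^2/2}\varphi(t))'\to0$ locally uniformly, and so $\varphi(t)\to e^{-v_Kt^2/2}$.

*Convergence of $\bar Z$.* For $L>1$, define $Z_j^L$ like $Z_j$, but keep in $D_j$ only the terms with $|X_l-X_j|\le LR_k(X_j)$. These variables have the same bound as the $Z_j$.

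We use the Poisson limit theorem for point processes. It states that if $n\mu_n\to\nu$ vaguely, then an i.i.d. $n$-sample from $\mu_n$ converges in law to the Poisson process of intensity $\nu$ (Resnick, 1987, Proposition 3.21). Condition on $X_1=x$ and $X_2=y$, two distinct points of positive density. Magnify the sample by $n^{1/m}$ about $x$ and about $y$. Bounded windows about the two points are eventually disjoint, so the two configurations converge jointly to independent homogeneous Poisson processes on the tangent spaces.

Furthermore, $\Phi_z(r)$ tends to a positive constant as $r\to0$ and $z\to x$ in the manifold. Since $h_K$ is Lipschitz, replacing each $G$ in $Z_1^L$ by the corresponding $mW$ costs $o_p(1)$. The resulting functional of the configuration is invariant under similarities. At almost every Poisson configuration it involves finitely many points and is continuous.

Hence $(Z_1^L,Z_2^L)$ converges in law to an i.i.d. pair whose law depends only on $m$, $k$, $K$ and $L$. By boundedness and exchangeability, $n^{-1}\sum Z_j^L$ converges in $L^2$ to a constant $v_{K,L}$.

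Call two points *related* if their sets of $k$ nearest neighbors meet. This relation is symmetric, and each point has at most $\gamma k^2$ relatives. If $Z_1\ne Z_1^L$, some relative $X_l$ of $X_1$ has $R_k(X_l)>(L-1)R_k(X_1)$. By exchangeability, the expected number of relatives of $X_1$ with $R_k>\ell$ is at most $\gamma k^2\mathbb P(R_k(X_1)>\ell)$. Thus
$$\mathbb P(Z_1\ne Z_1^L)\le\mathbb P\Big(R_k(X_1)\le\frac\ell{L-1}\Big)+\gamma k^2\,\mathbb P(R_k(X_1)>\ell).$$
Take $\ell=\sqrt L\,n^{-1/m}$. Since $n^{1/m}R_k(X_1)$ has a limit law on $(0,\infty)$, the right side vanishes as $n\to\infty$ and then $L\to\infty$. Therefore $v_{K,L}$ is Cauchy in $L$, and $\bar Z$ converges in $L^1$ to its limit $v_K$. □

We still have to justify the two claims made about the bias.

**Lemma 3.3.** *In the compact case, every sufficiently small $r_0$ is allowed and satisfies (3.1). For the uniform law on $S^m$ with $m\ge4$ and fixed $k\ge4$, we have $\liminf\sqrt n\,|a_n|>0$.*

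**Proof.** Apply (2.2) in a chart about $x$. The function $a$ is now $C^2$ in $s$. By the implicit function theorem, $q(r,\theta)$ is $C^2$ in $r$ on both sides of $0$, and $q(-r,-\theta)=q(r,\theta)$. Thus (2.2) extends $\Phi_x$ to an even, positive $C^2$ function near $0$.

With a finite atlas all bounds are uniform in $x$. So for $r\le r_0$ we have $\Phi_x(r)\ge c_0>0$ and $|r\Phi_x'(r)/\Phi_x(r)|\le Cr^2$. It follows that $\delta_1\le C'P^{2/m}$, where $P=F_{X_1}(R_k(X_1))$ is Beta$(k,n-k)$. This gives (3.1). Also, $\mathbb P(R_k(X_1)>r_0)\le\mathbb P(P\ge c_0r_0^m)$ is exponentially small in $n$, so $r_0$ is allowed.

On the unit sphere, $F_x'(r)\propto r^{m-1}(1-r^2/4)^{(m-2)/2}$. Hence $(\log\Phi_x)'(r)\le-2\kappa r$ for some $\kappa>0$ and all $r\le r_0$, if $r_0$ is small. Consequently
$$-\eta_1\ge\frac{\kappa\,(R_k^2-R_1^2)}{(k-1)WG_1}\,\mathbf 1\{R_k\le r_0\}.$$
Multiplied by $n^{2/m}$, the right side converges in law to a positive variable. Fatou's lemma gives $\liminf n^{2/m}|a_n|>0$, and $2/m\le1/2$. □
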